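\documentclass[pra,aps,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\ox}{\otimes}
\newcommand{\1}{\openone}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Perr}{P^q_{\mathrm{err}}}

\begin{document}

\title{Quantum codes from random signs and reflections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of the one-shot coding theorem of Hayden, Shor
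and Winter for finite-dimensional quantum channels, and hence of the
achievability of the coherent information for entanglement transmission.
The sender starts from a superposition with random signs. A dimension count
shows that a reflection on the receiver's system takes the resulting output
close, on average, to the output for an independent choice of signs.
Performing these reflections in superposition is the decoder, because the
superposition over all choices of signs contains an exact maximally
entangled state. A polar decomposition then supplies an isometric encoder.
The one-shot argument needs no Haar integral, fourth moment, concentration
bound or entropy inequality, and neither Uhlmann's theorem nor the Petz
map. It also improves the original error bound.
\end{abstract}

\maketitle

\section{Problem and background}
\label{sec:problem}

Let $\cN$ be a quantum channel from a system $A$ to a system $B$, with
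Stinespring isometry $V:A\to B\ox E$. Its \emph{coherent information} at
an input state $\rho$ is
\[
  I_c(\rho;\cN)=H(B)-H(E),
\]
the von Neumann entropies being those of the marginals of
$V\rho V^\dagger$. Throughout, Hilbert spaces are finite dimensional,
$|A|$ is the dimension of $A$, and logarithms are binary. We omit identity
factors in tensor products, and write $\|v\|$ for the length of $\ket{v}$.

A \emph{quantum code} of dimension $N$ consists of an encoding channel
$\mathcal{E}$ from $\CC^N$ to $A$ and a decoding channel $\mathcal{D}$
from $B$ to $\CC^N$. Its error is
\[
  \Perr=\bigl\|(\id\ox\mathcal{D}\circ\cN\circ\mathcal{E})\Phi-\Phi\bigr\|_1,
\]
where $\Phi$ is the projector onto
$\ket{\Phi}=N^{-1/2}\sum_{j=1}^N\ket{j}\ket{j}$. We prove the following
one-shot bound.

\begin{theorem}
\label{thm:oneshot}
Let $\rho$ be a state on $A$, let $\epsilon,\eta,D>0$, and let $P^B$,
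$P^E$ be projectors on $B$, $E$ such that
\begin{align}
  \tr\bigl[V\rho V^\dagger(P^B\ox P^E)\bigr]&\geq 1-\epsilon,
  \label{eq:weight}\\
  P^B\cN(\rho)P^B&\leq D^{-1}P^B.
  \label{eq:flat}
\end{align}
For every positive integer $N\leq|A|$ with $N\rank P^E\leq\eta D$, there
is a quantum code of dimension $N$ with an isometric encoder and
\[
  \Perr\leq 4\sqrt{\epsilon+2\eta}.
\]
\end{theorem}

This contains the main theorem of Hayden, Shor and
Winter~\cite[Theorem~1]{HSW}, in which $H_2$ denotes the binary entropy.

\begin{corollary}[Hayden, Shor and Winter]
\label{cor:HSW}
Assume \eqref{eq:weight} and \eqref{eq:flat} with $0<\epsilon\leq1/3$,
and $\rho\leq\Delta^{-1}\1$ with $\Delta>0$. Let $0<\eta<1$, let
$N\leq\min\{\eta D/\rank P^E,\eta\Delta\}$ be a positive integer, and put
\[
  \lambda=9\sqrt{\epsilon}+7\sqrt{\eta}+3N\exp(-N\epsilon^2/4).
\]
Then some code of dimension $N$ satisfies
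\[
  \Perr\leq2\sqrt{2H_2(2\lambda)+4\lambda\log N}
\]
whenever $H_2(2\lambda)$ is defined, and
$\Perr\leq7\sqrt{\log N}\,\lambda^{1/4}$ whenever $N\geq2$.
\end{corollary}

\begin{proof}
A code of dimension $1$ has no error, so let $N\geq2$. Taking the trace of
$\rho\leq\Delta^{-1}\1$ gives $N\leq\Delta\leq|A|$, so
Theorem~\ref{thm:oneshot} applies. Since $\epsilon+2\eta\leq\lambda$, it
gives $\Perr\leq4\sqrt{\lambda}$, which implies the first bound as
$\log N\geq1$. Multiplying by the trivial bound $\Perr\leq2$ gives
$(\Perr)^2\leq8\sqrt{\lambda}$, which implies the second.
\end{proof}

A rate $r$ is \emph{achievable} if the channels $\cN^{\ox n}$ have codes
of dimensions $N_n$ with errors tending to zero and
$\liminf_n\frac1n\log N_n\geq r$.

\begin{theorem}[Lloyd~\cite{Lloyd}, Shor~\cite{Shor}, Devetak~\cite{Devetak}]
\label{thm:iid}
For every channel $\cN$ and input state $\rho$, the rate $I_c(\rho;\cN)$
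is achievable.
\end{theorem}

\begin{proof}
We may assume $I_c=I_c(\rho;\cN)>0$. Let $0<\delta<I_c/3$, and apply
Theorem~\ref{thm:oneshot} to $\cN^{\ox n}$ and $\rho^{\ox n}$ with the
typical projectors of Lemma~\ref{lem:typical} (see the appendix) and
\[
  \eta=2^{-n\delta},\qquad N=\lfloor2^{n(I_c-3\delta)}\rfloor.
\]
Then $N\rank P^E\leq2^{n(H(B)-2\delta)}=\eta D$. Also $N\leq|A|^n$,
because $H(B)-H(E)\leq H(BE)=H(\rho)$ by the Araki--Lieb
inequality~\cite{AL}. The error is at most
$4(2\cdot2^{-cn\delta^2}+2\cdot2^{-n\delta})^{1/2}$, which is
exponentially small for fixed $\delta$. Choosing $\delta=n^{-1/3}$ for
large $n$ gives the rate $I_c$ itself.
\end{proof}

Several proofs of Theorem~\ref{thm:iid} are known. That of~\cite{HSW}
decodes classical messages in two conjugate bases of a Gaussian code, using
a packing lemma and large deviation bounds. It passes from there to
quantum decoding through Fano's inequality, an entropic uncertainty
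relation, Pinsker's inequality and Uhlmann's theorem. The standard short
proof is the decoupling argument of Hayden, Horodecki, Winter and
Yard~\cite{HHWY}; see also~\cite{Klesse,HLW}. It computes a variance by a
two-copy Haar integral, converts this to a trace norm bound, controls the
effects of truncation and normalisation, and obtains the decoder from
Uhlmann's theorem. A third route analyses the Petz decoder~\cite{BDL}, and
has recently been streamlined by Can and Wilde~\cite{CanWilde} and by
Cheng~\cite{Cheng}. Their arguments combine a two-copy Haar integral with
trace inequalities or with the operator Jensen inequality.

The proof below compares a random code with an independent copy of itself.
The difference of their outputs essentially occupies a subspace of $B$ of
dimension at most $N\rank P^E$. Their sum is still random once the
difference is known, so it almost avoids that subspace. Reflecting the
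subspace therefore nearly exchanges the two outputs. The receiver does
this for all copies in superposition, and a change of basis exhibits the
entanglement. The only moments we compute are covariances of signs.

The ingredients have precedents. Codes with random phases, and the count
of output dimensions, go back to Lloyd~\cite{Lloyd} (see~\cite{HLW}).
Support projectors of truncated outputs serve as classical tests
in~\cite{HSW}. That a test distinguishing the sum of two vectors from their
difference yields a reflection exchanging them is the principle of
Aaronson, Atia and Susskind~\cite[Theorem~2(ii)]{AAS}. Related uses of
complementarity appear in~\cite{HSW,RB,HW,NMK}. Comparison with an
independent copy is the symmetrisation method of probability
theory~\cite{LT}, and coherently controlled corrections occur in Devetak's
decoder~\cite{Devetak}. Our last step, which produces an isometric
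encoder, is a variant of an argument of Barnum, Knill and
Nielsen~\cite[Theorem~4]{BKN}. What we have not found in earlier work is
the reflection between two independent codes and its use, in
superposition, as the whole decoder. All steps of the one-shot argument
are proved here.

Section~\ref{sec:signs} contains the one probabilistic lemma we need.
Section~\ref{sec:codes} constructs the decoder, and
section~\ref{sec:analysis} bounds its error and completes the proof of
Theorem~\ref{thm:oneshot}.

\section{Sign vectors}
\label{sec:signs}

A \emph{sign vector} is an element of $\{\pm1\}^m$. Expectations are over
independent, uniformly distributed sign vectors $s$ and $t$, and $\EE_t$
averages over $t$ alone.

\begin{lemma}
\label{lem:signs}
Given vectors $\ket{v_1},\ldots,\ket{v_m}$, put
\begin{equation}
  \ket{a}=\sum_i\frac{s_i+t_i}{2}\ket{v_i},\quad
  \ket{b}=\sum_i\frac{s_i-t_i}{2}\ket{v_i}.
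  \label{eq:ab}
\end{equation}
If $X$ is a fixed operator and $Y$ is an operator depending only on $s-t$,
then
\begin{align*}
  \EE\|Xb\|^2&=\frac12\sum_i\|Xv_i\|^2,\\
  \EE\|Ya\|^2&\leq\EE\sum_i\|Yv_i\|^2.
\end{align*}
\end{lemma}

\begin{proof}
The coefficients in $\ket{b}$ are independent, with mean $0$ and variance
$1/2$. Expanding the square gives the first claim.

For the second, condition on $s-t$. This fixes $Y$ and the set
$I=\{i:s_i=t_i\}$, while the signs $s_i$ with $i\in I$ remain independent
and uniform. Since $\ket{a}=\sum_{i\in I}s_i\ket{v_i}$, the conditional
expectation of $\|Ya\|^2$ is $\sum_{i\in I}\|Yv_i\|^2$.
\end{proof}

\section{Random codes and reflections}
\label{sec:codes}

Assume the hypotheses of Theorem~\ref{thm:oneshot}, and write
$P=P^B\ox P^E$. Diagonalise $\rho=\sum_{x=1}^{|A|}p_x\proj{x}$, and let
$R=\CC^N$ be the reference system. We index signs by the $m=N|A|$ pairs
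$i=(j,x)$, where $1\leq j\leq N$. The orthogonal vectors
\[
  \ket{v_{jx}}=\sqrt{p_x/N}\;\ket{j}\ox V\ket{x}\ \in\ R\ox B\ox E
\]
satisfy
\begin{equation}
  \sum_i\proj{v_i}=\frac{\1^R}{N}\ox V\rho V^\dagger.
  \label{eq:cov}
\end{equation}
Each sign vector $s$ thus defines a unit vector
\[
  \ket{\psi_s}=\sum_i s_i\ket{v_i}=(\1\ox VG_s)\ket{\Phi},
\]
where $G_s\ket{j}=\sum_x s_{jx}\sqrt{p_x}\ket{x}$ and
$\tr G_s^\dagger G_s=N$. The map $G_s$ is a provisional encoder. It need
not be an isometry, and will be replaced by one in the next section.

For two sign vectors $s$ and $t$, define $\ket{a}$ and $\ket{b}$ by
\eqref{eq:ab}, so that
\[
  \ket{\psi_s}=\ket{a}+\ket{b},\qquad\ket{\psi_t}=\ket{a}-\ket{b}.
\]
Let $Q$ be the projector on $B$ onto the support of
$\tr_{RE}(P\proj{b}P)$. It depends only on $s-t$. The vector $P\ket{b}$
has Schmidt rank at most $N\rank P^E$ between $B$ and $RE$, so
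\begin{equation}
  QP\ket{b}=P\ket{b},\quad Q\leq P^B,\quad\rank Q\leq\eta D.
  \label{eq:Q}
\end{equation}
Our reflection is the Hermitian unitary
\[
  Z_{st}=\1-2Q,
\]
which acts on $B$ alone.

The receiver prepares a register $T$, with orthonormal basis $\ket{t}$
labelled by the sign vectors, in the uniform superposition. He then applies
$Z_{st}$ controlled on $T$. This is the isometry
\[
  W_s=2^{-m/2}\sum_t Z_{st}\ox\ket{t}\ :\ B\to B\ox T.
\]
If each $Z_{st}$ took $\ket{\psi_s}$ exactly to $\ket{\psi_t}$, the result
would be
\[
  \ket{\Omega}=2^{-m/2}\sum_t\ket{\psi_t}\ket{t}=\sum_i\ket{v_i}\ket{e_i},
\]
where $\ket{e_i}=2^{-m/2}\sum_t t_i\ket{t}$. These vectors are
orthonormal, since $\langle e_i|e_k\rangle=\EE\,t_it_k=\delta_{ik}$. Hence
there is an isometry $J:T\to\widehat R\ox F$, with $\widehat R=\CC^N$ and
$F=\CC^{2^m}$, such that $J\ket{e_{jx}}=\ket{j}\ket{x}$. Substituting the
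definition of $\ket{v_{jx}}$, we find
\begin{equation}
  J\ket{\Omega}=\ket{\Phi}^{R\widehat R}\ox\ket{\xi}^{BEF},
  \label{eq:product}
\end{equation}
with the unit vector $\ket{\xi}=\sum_x\sqrt{p_x}\,V\ket{x}\ox\ket{x}$.

The decoder $\mathcal{D}_s$ applies $JW_s$ and discards $B$ and $F$. By
\eqref{eq:product}, the overlap it achieves before discarding is
\begin{equation}
  \bra{\Phi}\bra{\xi}JW_s\ket{\psi_s}
  =\bra{\Omega}W_s\ket{\psi_s}
  =\EE_t\bra{\psi_t}Z_{st}\ket{\psi_s}.
  \label{eq:overlap}
\end{equation}

\section{Performance analysis}
\label{sec:analysis}

It remains to estimate \eqref{eq:overlap} and to repair the encoder.

\begin{proposition}
\label{prop:main}
Under the hypotheses of Theorem~\ref{thm:oneshot},
\[
  \EE\,\re\bra{\psi_t}Z_{st}\ket{\psi_s}\geq1-\epsilon-2\eta.
\]
\end{proposition}

\begin{proof}
Since $Z_{st}$ is Hermitian, the two cross terms between $a$ and $b$ add
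up to a purely imaginary number. Using $\|a\|^2+\|b\|^2=1$, we get
\begin{align*}
  \re\bra{\psi_t}Z_{st}\ket{\psi_s}
  &=\bra{a}Z_{st}\ket{a}-\bra{b}Z_{st}\ket{b}\\
  &=1-2\|Qa\|^2-2\|(\1-Q)b\|^2.
\end{align*}
By Lemma~\ref{lem:signs} and \eqref{eq:cov}, followed by \eqref{eq:flat}
and \eqref{eq:Q},
\[
  \EE\|Qa\|^2\leq\EE\tr\bigl[Q\,\cN(\rho)\bigr]
  \leq\frac{\EE\rank Q}{D}\leq\eta.
\]
Next, $(\1-Q)\ket{b}=(\1-Q)(\1-P)\ket{b}$ by \eqref{eq:Q}. So
Lemma~\ref{lem:signs}, \eqref{eq:cov} and \eqref{eq:weight} give
\begin{align*}
  \EE\|(\1-Q)b\|^2&\leq\EE\|(\1-P)b\|^2\\
  &=\tfrac12\tr\bigl[(\1-P)V\rho V^\dagger\bigr]\leq\epsilon/2.
  \qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oneshot}]
Put $f=1-\epsilon-2\eta$. We may assume $f>0$, since every code has error
at most $2$. By Proposition~\ref{prop:main} we can fix $s$ so that
\eqref{eq:overlap} has real part at least $f$. The operator
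\[
  C=\bra{\xi}JW_sV\ :\ A\to\widehat R
\]
is a contraction, and for every $X:\CC^N\to A$,
\begin{equation}
  \bra{\Phi}\bra{\xi}(\1\ox JW_sVX)\ket{\Phi}=\frac1N\tr CX.
  \label{eq:trace}
\end{equation}
Taking $X=G_s$ and using the Cauchy--Schwarz inequality,
\[
  f^2\leq\frac{|\tr CG_s|^2}{N^2}\leq\frac1N\tr CC^\dagger.
\]
As $N\leq|A|$, there is a polar decomposition
$C^\dagger=U\sqrt{CC^\dagger}$ with an isometry $U:\CC^N\to A$. We take
$U$ as the encoder and $\mathcal{D}_s$ as the decoder.

Because $C$ is a contraction, $CU=\sqrt{CC^\dagger}\geq CC^\dagger$. Thus
\eqref{eq:trace} with $X=U$ shows that the unit vectors
$(\1\ox JW_sVU)\ket{\Phi}$ and $\ket{\Phi}\ket{\xi}$ have overlap at least
$f^2$. The corresponding pure states differ by at most $2\sqrt{1-f^4}$ in
trace norm, and tracing out $BEF$ cannot increase this. Therefore
\[
  \Perr\leq2\sqrt{1-f^4}\leq4\sqrt{1-f}=4\sqrt{\epsilon+2\eta}.
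  \qedhere
\]
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The coding theorem has been reduced to one binary test, which separates
the sum of two random outputs from their difference. Its two errors are
the truncated weight $\epsilon/2$ and the dimension ratio $\eta$. Neither
individual codewords nor the state of the environment have to be
distinguished or estimated.

The same calculation covers one-way entanglement distillation. By the
Schmidt decomposition, any state shared by Alice and Bob has a purification
of the form $\sum_x\sqrt{p_x}\ket{x}\ox V\ket{x}$. Alice applies the
instrument with Kraus operators
$(2^mN)^{-1/2}\sum_{j,x}s_{jx}\ket{j}\!\bra{x}$, which produces
$\ket{\psi_s}$ with $s$ uniform, and she announces $s$. Under the
hypotheses of Theorem~\ref{thm:oneshot}, and if $\epsilon+2\eta\leq1$,
Bob's map $\mathcal{D}_s$ yields a state whose expectation value on $\Phi$
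is on average at least $(1-\epsilon-2\eta)^2$. With Lemma~\ref{lem:typical}
this recovers the hashing inequality~\cite{DW}.

The short argument has a price. The decoder uses an auxiliary register of
$N|A|$ qubits, so it is far from efficient. Like Theorem~1 of~\cite{HSW},
our statement asserts the existence of a code, and it says nothing about
the particular Gaussian codes used in their proof. Nor does it reproduce
the finer hypothesis-testing and R\'enyi bounds of~\cite{CanWilde,Cheng}.
We do not know whether a better choice of the test $Q$ would give those as
well.

\appendix

\section{Typical projectors}

The following standard fact~\cite{Schumacher} is needed only for the
passage to many copies.

\begin{lemma}
\label{lem:typical}
Let $\sigma$ be a state on $B\ox E$. There is $c>0$ such that, for all
$n\geq1$ and $\delta>0$, there are projectors $P^B$ on $B^{\ox n}$ and
$P^E$ on $E^{\ox n}$ with
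\begin{align*}
  \tr\bigl[\sigma^{\ox n}(P^B\ox P^E)\bigr]&\geq1-\epsilon,\\
  P^B(\sigma^B)^{\ox n}P^B&\leq D^{-1}P^B,\\
  \rank P^E&\leq2^{n(H(E)+\delta)},
\end{align*}
where $\epsilon=2\cdot2^{-cn\delta^2}$ and $D=2^{n(H(B)-\delta)}$.
\end{lemma}

\begin{proof}
Let $P^B$ be the spectral projector of $(\sigma^B)^{\ox n}$ for the
eigenvalues at most $D^{-1}$. Let $P^E$ be that of $(\sigma^E)^{\ox n}$
for the eigenvalues at least $2^{-n(H(E)+\delta)}$. The last two claims
are immediate.

Draw a product eigenvector of $(\sigma^B)^{\ox n}$ with probability equal
to its eigenvalue. Minus the logarithm of that eigenvalue is a sum of $n$
independent, identically distributed, bounded variables of mean $H(B)$.
Hoeffding's inequality~\cite{Hoeffding} bounds the probability that such a
sum deviates from its mean by $n\delta$ in a given direction by
$\exp(-2n\delta^2/L^2)$, if the summands lie in an interval of length $L$.
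Hence $\1-P^B$ has weight at most $2^{-cn\delta^2}$ for a suitable $c>0$,
and likewise $\1-P^E$. The first claim follows from
$\1-P^B\ox P^E\leq(\1-P^B)+(\1-P^E)$.
\end{proof}

\end{document}
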